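# Every Large Square Matrix Is Nearly Rank Three After Reordering: Worst-Case Rates for Index Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Reordering the entries of a tensor can expose low-rank structure, but the guarantees behind this technique assume i.i.d. entries. We determine what it achieves on arbitrary inputs. For fixed $r\ge2$, the worst-case relative Frobenius error of the best ordering of an $N\times N$ matrix at rank $r$ is $N^{-(r-2)/(r-1)}$, up to logarithmic factors. Rank three gives vanishing error for every square matrix, while rank two does not. Plain sorting has a non-vanishing worst-case error at every fixed rank. For tensors of shape $2\times\cdots\times2$, the worst-case error at tensor-train rank $r\ge2$, taken over all orders, is $\Theta(1/(r^2\log r))$.

## 1 Introduction

Tensor networks represent large arrays by small factors (Oseledets, 2011), and they are widely used to compress neural networks (Novikov et al., 2015). Their accuracy depends on where each entry is placed. Recently, Koike-Akino et al. (2026) proposed EinSort, which permutes the entries before decomposition. They observed that sorted weights of large language models (LLMs) have very low numerical rank. They also proved that a sorted matrix of i.i.d. uniform entries is asymptotically of rank at most three.

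Trained weights need not be i.i.d., and outliers of very different sizes can carry much of their energy. This leaves the basic question open: can *every* tensor be reordered to low rank, and how low? We answer it with nearly matching upper and lower bounds.

This paper makes four contributions. (1) We find the worst-case error of the best ordering of an $M\times N$ matrix, $M\le N$, at every fixed rank $r\ge2$. The bounds match up to logarithmic factors when $M$ is at least polylogarithmic in $N$. (2) We show that tensor-train rank three gives vanishing error at every order as the mode sizes grow, and that rank two fails for equal modes and even order. (3) We find the optimal order-independent rate for binary modes, up to a constant. (4) We extend the matrix result to one ordering shared by a fixed number of matrices.

## 2 Tensorizing arbitrary inputs

### 2.1 Tensor trains and the ordering error

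A real tensor of shape $(n_1,\dots,n_d)$ has $L=n_1\cdots n_d$ entries. Its $t$-th unfolding is the matrix with row index $(i_1,\dots,i_t)$ and column index $(i_{t+1},\dots,i_d)$. It has tensor-train (TT) rank at most $r$ if every unfolding has rank at most $r$. For $d=2$ this is matrix rank.

Let $\pi[X]$ denote a permutation of all $L$ entries of $X$, and let $\|\cdot\|$ be the Frobenius norm. We study

$$
E_r(n_1,\dots,n_d)=\sup_{X\ne0}\ \min_\pi\ \min_{\text{TT rank}(Y)\le r}\frac{\|\pi[X]-Y\|}{\|X\|}.
$$

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants that may change between occurrences.

### 2.2 Index ordering

The obvious ordering sorts the entries and fills the matrix row by row. Its worst-case error does not vanish as the matrix grows.

**Proposition 2.1 (Sorting).** If $M,N\ge2r+2$, some sorted $M\times N$ matrix has relative distance at least $\frac14(2r+2)^{-3/2}$ from every matrix of rank at most $r$.

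As a toy example of a better target, consider an $N\times N$ matrix with three bands of identical rows:

$$
Y=\begin{bmatrix}a^\top\\ \mathbf 1\,b^\top\\ \mathbf 1\,e^\top\end{bmatrix}
\quad
\begin{array}{l}\text{one row}\\ \text{about }\sqrt N\text{ rows}\\ \text{all remaining rows.}\end{array}
$$

The first band stores isolated values exactly. The second stores clusters of about $\sqrt N$ similar values, and the third stores clusters of about $N$. This one layout turns out to fit every matrix.

### 2.3 Theoretical analysis

**Theorem 2.2 (Matrices).** Let $2\le M\le N$, $r\ge2$, and $\varepsilon=M^{1/(r-1)}/N$.

(a) We have $E_r(M,N)\le12\,(M^{1/(r-1)}-1)/N\le12\varepsilon$, using an approximation with at most $r$ distinct rows.

(b) There is a constant $C_r$ such that, whenever $M\ge C_r\log^6N$,
$$
E_r(M,N)\ge\frac{\varepsilon}{(C_r\log(2/\varepsilon))^{C_r}}.
$$

(c) For an absolute constant $c>0$, if $r\le cM/\log N$, then $E_r(M,N)\ge c/(rN\log N)$.

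Part (b) is the main difficulty. Counting parameters gives only (c), which would allow error near $1/N$ already at rank two. Our hard matrix spreads its energy over $r+1$ scales. We show that a rank-$r$ approximation must reuse rows or columns across two scales, and that it then cannot resolve the values of one of them.

**Theorem 2.3 (Rank three).**

(a) For every $d\ge2$, if all $n_t\ge q\ge2$, then $E_3(n_1,\dots,n_d)\le24/\sqrt q$.

(b) There are absolute constants $c,q_0>0$ such that $E_2(q,\dots,q)\ge c$ for every even order and every $q\ge q_0$.

Weights are often folded into binary modes. The rank needed for a given accuracy is then still bounded independently of the tensor size.

**Theorem 2.4 (Binary modes).** There are absolute constants $c,C,d_0>0$ such that, for all $d,r\ge2$,
$$
E_r(\underbrace{2,\dots,2}_{d})\le\frac{C}{r^2\log r}.
$$
If $d\ge d_0$ and $2\le r\le2^{d/5}$, the same quantity is at least $c/(r^2\log(rd))$. In particular, its supremum over $d$ is $\Theta(1/(r^2\log r))$.

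EinSort saves memory by sharing an ordering across attention heads. To model this, let the entries of $X$ lie in $\mathbb R^H$, and require each of the $H$ coordinate matrices of $Y$ to have rank at most $r$. Write $E_r^H(M,N)$ for the resulting worst-case error.

**Theorem 2.5 (Shared ordering).** With $M,N,r,\varepsilon$ as in Theorem 2.2, we have $E_r^H(M,N)\le6\sqrt H\,\varepsilon^{1/H}$, using an array with at most $r$ distinct rows. There is a constant $C_{r,H}$ such that, whenever $M\ge C_{r,H}\log^6N$,
$$
E_r^H(M,N)\ge\frac{\varepsilon^{1/H}}{(C_{r,H}\log(2/\varepsilon))^{C_{r,H}}}.
$$

Appendix B proves the upper bounds. Appendices C and D prove the lower bounds.

### 2.4 Graded ordering

All upper bounds start from one procedure. Partition the positions into nonempty cells $\Omega_1,\Omega_2,\dots$. Call the partition **$K$-graded** if

$$
|\Omega_v|-1\le\frac{|\Omega_1|+\cdots+|\Omega_{v-1}|}{K}\qquad\text{for every }v.
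$$

We fill the cells from last to first, giving each the tightest remaining cluster:

```python
pool = sorted(entries(X))
for cell in reversed(cells):
    n = len(cell)
    i = min(range(len(pool)-n+1), key=lambda j: pool[j+n-1]-pool[j])
    X_ordered[cell] = pool[i:i+n]
    Y[cell] = (pool[i] + pool[i+n-1]) / 2
    del pool[i:i+n]
```

**Lemma 2.6.** For every $K$-graded partition and every $X$, there are an ordering $\pi$ and a cellwise constant $Y$ with $\|\pi[X]-Y\|\le12\|X\|/K$. If $K\ge2$, the diameters $D_v$ of the values placed in the cells satisfy
$$
\sum_v|\Omega_v|D_v^2\le512\,\|X\|^2/K^2.
$$
Given the partition, such an ordering can be found in $O(L\log L)$ expected operations.

It remains to design graded partitions on which cellwise constant tensors have low rank.

## 3 Comparison

Table 1 specializes the results to square matrices.

*Table 1. Worst-case relative error for $N\times N$ matrices at fixed rank. The notation $\tilde\Theta$ hides powers of $\log N$.*

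| Rank | 2 | 3 | 4 | $r\ge3$ |
|---|---|---|---|---|
| Full sorting | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| Best ordering | $\Theta(1)$ | $\tilde\Theta(N^{-1/2})$ | $\tilde\Theta(N^{-2/3})$ | $\tilde\Theta(N^{-(r-2)/(r-1)})$ |

For binary modes and large order, Proposition 2.1 applies to the middle unfolding. Sorting therefore has worst-case error $\Omega(r^{-3/2})$, which is polynomially larger than the rate in Theorem 2.4.

The results also describe how far classical reversible gates can disentangle a quantum state. By Theorem 2.5 with $H=2$, a basis permutation brings every unit vector in $\mathbb C^N\otimes\mathbb C^N$ within $O(N^{-1/4})$ of a vector of Schmidt rank at most three. Schmidt rank two cannot give uniformly vanishing error. This follows from Theorem 2.3(b), because a real matrix has a real best rank-two approximation.

## 4 Conclusion

Index ordering exposes low-rank structure without any assumption on the entries. For large square matrices, three is the smallest rank that works for every input. A greedy ordering attains the optimal error exponent at each fixed rank $r\ge2$.

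## Impact Statement

This work is theoretical and reports no experiments. We foresee no specific societal risk.

## A Related work

### A.1 Reordering for low rank

The closest work is Koike-Akino et al. (2026). Besides the uniform case, they prove that row-wise sorting gives asymptotic rank one for i.i.d. entries with a density bounded below on its support. Gleich (2024) shows by examples that reorganizing data can improve low-rank approximation by an unbounded factor. Graswald and Friesecke (2021) construct states whose exact TT ranks remain maximal under every ordering of the modes. Our bounds concern approximate rank, all inputs, and all permutations of the entries.

### A.2 Relabeling distributions

Barlow et al. (1989) and Painsky et al. (2015) relabel the outcomes of a distribution to make its coordinates nearly independent. Jevtic et al. (2011) reduce the minimization of mutual information on a unitary orbit to such a problem. These are entropic counterparts of the rank-one case.

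### A.3 Techniques

Adaptive piecewise approximation and the entropy bound for monotone functions go back to Birman and Solomjak (1967). Gaining a logarithm from a shared table of short patterns is the "Four Russians" idea (Arlazarov et al., 1970). Certifying rank by an uncancelled monomial of a symbolic determinant is classical (Edmonds, 1967). Spreading energy evenly over scales is familiar from embezzling states (van Dam and Hayden, 2003). Lemma C.1 is standard (Rauhut et al., 2017).

## B Upper bounds

### B.1 Proof of Lemma 2.6

If $K<2$, take $Y=0$. Otherwise let $x_1^*\ge\cdots\ge x_L^*$ be the magnitudes of the entries.

When we fill a cell $\Omega_v$ of size $n$, there are $p_v=|\Omega_1|+\cdots+|\Omega_v|$ entries left. Put $\xi_v=x^*_{\lceil p_v/2\rceil}$. Fewer than $\lceil p_v/2\rceil$ entries of $X$ exceed $\xi_v$ in magnitude. Hence at least $\lfloor p_v/2\rfloor+1$ remaining entries lie in $[-\xi_v,\xi_v]$.

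If $n=1$, then $D_v=0$. If $n\ge2$, gradedness gives $p_v\ge K(n-1)+2$, so

$$
\lfloor p_v/2\rfloor\ge K(n-1)/2. \tag{1}
$$

In sorted order, these entries therefore contain $\lfloor K/2\rfloor\ge K/4$ runs of $n$ consecutive entries that overlap only at endpoints. The diameters of the runs sum to at most $2\xi_v$. At least half of the runs thus have diameter at most $16\xi_v/K$. Place any run satisfying this bound in $\Omega_v$.

Since $x^*$ is nonincreasing,

$$
\sum_v|\Omega_v|\xi_v^2\le\sum_{p=1}^L\big(x^*_{\lceil p/2\rceil}\big)^2\le2\|X\|^2. \tag{2}
$$

This proves the diameter bound. Taking the midpoint on each cell gives squared error at most $128\|X\|^2/K^2$.

For the running time, keep the remaining entries in a balanced search tree with rank queries. Sample the candidate runs until one has diameter at most $16\xi_v/K$. Each cell needs at most two trials in expectation, and each entry is deleted once. ∎

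### B.2 Proof of Theorem 2.2(a)

Put $\lambda=M^{1/(r-1)}$ and $w_j=\lceil\lambda^j\rceil$ for $0\le j\le r-1$. Band $0$ is the first row. Band $j\ge1$ consists of rows $w_{j-1}+1,\dots,w_j$. The cells are the intersections of nonempty bands with single columns, listed band by band.

The cells of band $0$ are singletons. A cell of band $j\ge1$ is preceded by at least $Nw_{j-1}$ positions, and
$$
w_j-w_{j-1}-1\le\lambda^j-w_{j-1}\le(\lambda-1)w_{j-1}.
$$
So the partition is $N/(\lambda-1)$-graded. A cellwise constant matrix has at most $r$ distinct rows, and Lemma 2.6 applies. ∎

### B.3 Proof of the upper bound in Theorem 2.5

The same partition is $K$-graded for $K=1/\varepsilon$. If $K<2$, take $Y=0$. Otherwise follow B.1 with Euclidean norms as magnitudes.

For a cell of size $n\ge2$, (1) shows that more than $K(n-1)/2$ remaining entries lie in $[-\xi_v,\xi_v]^H$. Split this cube into $g^H$ equal subcubes, where $g=\lfloor(K/2)^{1/H}\rfloor\ge K^{1/H}/4$. Some subcube contains at least $n$ entries, all within $\sqrt H\,\xi_v/g$ of its center. Place $n$ of them in the cell and let $Y$ equal that center. By (2), the squared error is at most $32HK^{-2/H}\|X\|^2$. ∎

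### B.4 Proof of Theorem 2.3(a)

Start all indices at zero, and put $L_t=n_{t+1}\cdots n_d$. First list the positions with $i_1=\cdots=i_{d-1}=0$ as singletons.

For $t=d-1,\dots,1$, consider the positions whose first nonzero index is $i_t$. For each value of $i_t$, form a *small* cell from those with $i_{t+1}<\lceil n_{t+1}/\sqrt q\rceil$, and a *large* cell from the rest, if any. At each stage, list all small cells first.

Exactly $L_t$ positions precede stage $t$, and a small cell has size between $L_t/\sqrt q$ and $2L_t/\sqrt q$. A large cell has size at most $L_t$. The number of positions preceding it is at least
$$
L_t+(n_t-1)L_t/\sqrt q\ge\sqrt q\,L_t.
$$
The partition is therefore $(\sqrt q/2)$-graded, and Lemma 2.6 gives error $24/\sqrt q$.

Consider the $t$-th unfolding of a cellwise constant tensor. Every row with $(i_1,\dots,i_t)\ne0$ is a combination of the constant vector and the indicator of $i_{t+1}<\lceil n_{t+1}/\sqrt q\rceil$. Only one other row exists, so the rank is at most three. ∎

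### B.5 Proof of the upper bound in Theorem 2.4

Since $E_r\le1$, we may assume that $r$ is large. Let $a$ be the largest integer with $3\cdot2^a\le r$, and put $K=4^a\ge r^2/36$. If $2^d\le2K$, every unfolding already has rank at most $r$. Assume otherwise.

**Cells.** Identify positions with $0,\dots,2^d-1$, most significant bit first. The rows of an unfolding are the restrictions to the dyadic intervals of some length $2^e$.

Make the first $2K$ positions singletons. For $1\le j\le d-2a-1$, split *level $j$*, the interval $[K2^j,K2^{j+1})$, into $K$ dyadic cells of length $2^j$. This partition is $K$-graded. Apply Lemma 2.6, and let $Y_0$ be the tensor of cell midpoints.

The cell containing position $p$ has length greater than $p/(2K)$. Thus every row after the first $2^a$ is constant on dyadic intervals of length $\max(1,2^{e-a})$. Such rows span at most $2^a$ dimensions. Hence every cellwise constant tensor has TT rank at most $2^{a+1}$.

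**Patterns.** We use the following result (Birman and Solomjak, 1967; van der Vaart and Wellner, 1996, Theorem 2.7.5). For an absolute constant $\kappa$ and every $\ell\ge1$, the nondecreasing functions $[0,1]\to[-1,1]$ have a $1/\ell$-net in $L^2[0,1]$ of size at most $2^{\kappa\ell}$. Choose a power of two $\ell\in(a/(4\kappa),a/(2\kappa)]$.

Sort the entries within each cell. Let $\Delta_j$ be the largest cell diameter in level $j$. Levels with $\Delta_j=0$ need no correction. In the other levels, give cell $v$ the least amplitude
$$
A_v\in\{\Delta_j2^{-u}:0\le u\le a\}\quad\text{with}\quad A_v\ge D_v.
$$
Then $A_v\le\max(2D_v,\Delta_j/\sqrt K)$, so $\sum A_v^2\le5\sum D_v^2$ in each level.

Rescale a cell of level $j$ to $[0,1]$. Its residual is $A_vz$ for a nondecreasing step function $z$ with values in $[-1,1]$. Let $\Pi$ average over $\min(2^j,\ell^2)$ equal intervals. If $2^j\le\ell^2$, then $\Pi z=z$. Otherwise the oscillations of $z$ on these intervals sum to at most $2$, so $\|z-\Pi z\|_{L^2}\le2/\ell$.

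A nearest net point $z'$ therefore satisfies $\|z-\Pi z'\|_{L^2}\le3/\ell$. Let $Z_j$ equal $A_v\Pi z'$ on each cell of level $j$, and zero elsewhere. Then

$$
\Big\|\pi[X]-Y_0-\sum_jZ_j\Big\|^2\le\frac{45}{\ell^2}\sum_v|\Omega_v|D_v^2\le\frac{C\|X\|^2}{K^2\ell^2}. \tag{3}
$$

**Rank of the correction.** In each level, the pair $(A_v,z')$ takes at most $T=(a+1)2^{a/2}$ values, which we call types. Permute whole cells within the level so that equal types are consecutive. This preserves (3) and keeps $Y_0$ cellwise constant.

Fix the row length $2^e$. The levels with $K2^{j+1}\le2^e$ lie in the first row. The levels with $2^j\ge\ell^22^e$ contribute only constant rows. Together these contribute rank at most two. At most $2a+2\log_2\ell$ levels remain, and each falls into one of two cases.

- If $j\ge e$, the rows of $Z_j$ are constant on dyadic intervals of length $\max(1,2^j/\ell^2)$. The rank is at most $\ell^2$.
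- If $j<e$, each row is zero, repeats one type, or straddles one of the at most $T+1$ endpoints of runs of equal type. The rank is at most $2T+1$.

So $\sum_jZ_j$ has TT rank at most $2+(2a+2\log_2\ell)(\ell^2+2T+1)$, which is at most $2^a$ for large $a$. The total rank is at most $3\cdot2^a\le r$. Since $K\ell\ge cr^2\log r$, (3) gives the claim. ∎

## C Sorting and counting bounds

### C.1 Proof of Proposition 2.1

Put $m=2r+2$ and $u=\lfloor N/m\rfloor\ge N/(2m)$. For $1\le i\le m$, let row $i$ equal $-(m-i+1)$ in its first $iu$ columns and $-(m-i)$ elsewhere. Let all other rows be zero. This matrix $X$ is sorted, and $\|X\|^2\le m^3N$.

Up to a rank-one term and zero columns, $-X$ equals $T\otimes\mathbf 1_u^\top$, where $T$ is the $m\times m$ lower triangular matrix of ones. The inverse of $T$ is the identity minus a shift, so it has operator norm at most $2$. Thus $T\otimes\mathbf 1_u^\top$ has $m$ singular values that are at least $\sqrt u/2$.

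Its squared distance from rank $r+1$ is at least $(r+1)u/4\ge N/16$. The same bound holds for the squared distance of $X$ from rank $r$. ∎

### C.2 Covering and packing

Put $P=\sum_tr_{t-1}n_tr_t$, where $r_0=r_d=1$ and all other $r_t=r$.

**Lemma C.1.** For $0<\eta\le1$, the tensors of TT rank at most $r$ and norm at most $1$ can be covered by $(3d/\eta)^P$ balls of radius $\eta$.

*Proof.* Successive singular value decompositions write such a tensor as $(G_1\otimes I)(G_2\otimes I)\cdots G_d$. After zero padding, $G_t$ is an $(r_{t-1}n_t)\times r_t$ matrix of operator norm at most $1$. The unit ball of these matrices has an $\eta/d$-net of size at most $(3d/\eta)^{r_{t-1}n_tr_t}$. Replacing the factors one at a time moves the product by at most $\eta$. ∎

**Lemma C.2.** Let $K,S$ be positive integers with $K(4^S-1)/3\le L$ and $KS>8P\log(192dK)$. Then $E_r(n_1,\dots,n_d)\ge1/(32K)$.

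*Proof.* For $b\in\{0,1\}^{S\times K}$, form a sequence with $4^j$ copies of
$$
\frac{2^{-j}}{\sqrt{KS}}\Big(1-\frac{2u+b_{j,u}}{4K}\Big),\qquad0\le j<S,\quad0\le u<K,
$$
in lexicographic order of $(j,u)$. Pad it with zeros. It is nonzero and nonincreasing, with norm at most $1$.

By the Gilbert–Varshamov bound, there are at least $e^{KS/8}$ strings $b$ with pairwise Hamming distance at least $KS/4$. Their sequences are at least $1/(8K)$ apart. By the rearrangement inequality, they remain so under arbitrary separate reorderings.

If $E_r<1/(32K)$, their approximations have norm at most $2$ and are more than $1/(16K)$ apart. Lemma C.1 then gives $e^{KS/8}\le(192dK)^P$, a contradiction. ∎

*Proof of Theorem 2.2(c).* Use $P\le2rN$, $S=1$ and $K=\lceil CrN\log N\rceil$ with $C$ large. The hypothesis, with $c$ small, ensures $K\le MN$. ∎

*Proof of the lower bound in Theorem 2.4.* Use $P\le2dr^2$, $S=\lfloor d/4\rfloor$ and $K=\lceil Cr^2\log(rd)\rceil$ with $C$ large. For $r\le2^{d/5}$ and large $d$, we have $K\le2^{d/2}$, so the length condition holds. For the supremum over orders, take $d=\lceil\max(d_0,5\log_2r)\rceil$. ∎

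## D The lower bound at fixed rank

We prove the lower bound in Theorem 2.5. The case $H=1$ is Theorem 2.2(b). Applying that result with $r=2$ and $M=N=q^{d/2}$ to the middle unfolding gives Theorem 2.3(b), since then $\varepsilon=1$.

### D.1 The hard matrix

Put $h=r+1$ and
$$
k=\lceil C_0\log^2(2/\varepsilon)\rceil,
$$
where $C_0$ is sufficiently large in terms of $r,H$. In this appendix, $c,C$ depend only on $r,H$, and not on $C_0$. Since $1/N\le\varepsilon\le1$, the integer $k$ is large and $k\le5C_0\log^2N$. The hypothesis on $M$, with $C_{r,H}$ large, therefore ensures $M\ge2^{r+1}k^3$.

Define
$$
R=\Big\lfloor\big(M/(4k^3)\big)^{1/(r-1)}\Big\rfloor\ge2,\qquad K=k^3\lceil N/R\rceil,\qquad m_s=KR^s\quad(0\le s\le r).
$$
Using $K\le2k^3N/R$ and $R\ge M^{1/(r-1)}/(8k^3)$, we obtain

$$
\sum_sm_s\le2KR^r\le MN,\qquad KR\ge k^3N,\qquad k^3\le K\le16k^6/\varepsilon. \tag{4}
$$

Next set
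$$
\tau=k^{-3h^3},\qquad\omega=\tau/k,\qquad g=\lceil(2k^4K)^{1/H}\rceil,\qquad\delta=\omega/(5g).
$$
By (4),

$$
\delta\ge\varepsilon^{1/H}k^{-C}. \tag{5}
$$

The grid $5\delta\{1,\dots,g\}^H$ lies in $[0,\omega]^H$. Fix $K/k^2$ disjoint subsets $S_w$ of this grid, each with $2k^4$ points.

The nonzero entries are organized in three layers:

- A **scale** is an index $s\in\{0,\dots,r\}$.
- A **label** is a pair $(s,u)$ with $1\le u\le k^2$. It has a center $\alpha_{s,u}\in[1,2]$.
- A **symbol** is a triple $(s,u,w)$ with $1\le w\le K/k^2$. It has a value $f_{s,u,w}=\alpha_{s,u}\mathbf 1+z_{s,u,w}$, where $z_{s,u,w}\in S_w$.

For each symbol, the matrix $X$ has $R^s$ entries equal to $f_{s,u,w}/\sqrt{m_s}$. All other entries are zero. These entries fit by (4), and $0<\|X\|\le C$. Each nonzero entry keeps its scale, label and symbol when reordered. Scale $s$ occupies $m_s$ positions, and each of its labels occupies $m_s/k^2$ positions.

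### D.2 Choosing the values

Consider an $h\times h$ array $\Lambda$ of labels and blanks, indexed by $0,\dots,r$. Call it **rigid** if both conditions hold:

- Each $\Lambda_{ss}$ is a label of scale $s$.
- No permutation $\sigma\ne\mathrm{id}$ satisfies $\{\Lambda_{s,\sigma(s)}\}_s=\{\Lambda_{ss}\}_s$.

Let $\Lambda(\alpha)$ be the matrix obtained by replacing each label $(s,u)$ with $\alpha_{s,u}/\sqrt{m_s}$ and each blank with zero.

**Lemma D.1.** The centers can be chosen so that every rigid $\Lambda$ satisfies $|\det\Lambda(\alpha)|\ge\tau\prod_sm_s^{-1/2}$.

*Proof.* Draw the centers independently and uniformly from $[1,2]$. For a rigid $\Lambda$, put $Q=\det\Lambda(\alpha)\prod_s\sqrt{m_s}$. This polynomial is homogeneous of degree $h$. The product of the $h$ diagonal variables has coefficient $1$, and every other monomial omits one of these variables. Hence
$$
\mathbb E\Big[Q\prod_s\big(\alpha_{\Lambda_{ss}}-\tfrac32\big)\Big]=12^{-h}.
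$$
Cauchy–Schwarz gives $\|Q\|_{L^2}\ge12^{-h/2}$.

We use the inequality of Carbery and Wright (2001). For a nonzero polynomial $Q$ of degree at most $h$ and the uniform measure on a convex body of any dimension,
$$
\mathbb P\big(|Q|\le\eta\|Q\|_{L^2}\big)\le C'h\,\eta^{1/h},
$$
with $C'$ absolute. It gives $\mathbb P(|Q|<\tau)\le Ck^{-3h^2}$. There are at most $(hk^2+1)^{h^2}\le Ck^{2h^2}$ arrays, so a union bound suffices. ∎

Fix these centers. Call a $k\times k$ array $W$ with entries in $\mathbb R^H$ **simple** if $\|W\|\le k^2$ and each coordinate matrix has rank at most $r$. Say that $W$ **matches** a symbol if some entry of $W$ is within $\delta$ of its value $f_{s,u,w}$.

**Lemma D.2.** The offsets $z_{s,u,w}$ can be chosen so that every simple array matches fewer than $k^{3/2}$ symbols of each scale.

*Proof.* Draw each $z_{s,u,w}$ independently and uniformly from $S_w$. By Lemma C.1, applied to each coordinate, the simple arrays have a $\delta$-net of size at most $(Ck^2/\delta)^{2krH}$.

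Fix a scale $s$ and a net point $W'$. Call $(u,z)$ a candidate if $z$ is a grid point and $\alpha_{s,u}\mathbf 1+z$ is within $2\delta$ of an entry of $W'$. Grid points are at least $5\delta$ apart, so each entry gives at most one candidate for each $u$. There are thus at most $k^4$ candidates.

Call $(u,z)$ selected if $z=z_{s,u,w}$ for some $w$. Put $n=\lceil k^{3/2}\rceil$. Any $n$ given candidates are all selected with probability at most $(2k^4)^{-n}$. So at least $n$ are selected with probability at most $2^{-n}$.

If a simple array within $\delta$ of $W'$ matches $n$ symbols of scale $s$, then $n$ candidates are selected. The total failure probability is therefore at most
$$
h\,(Ck^2/\delta)^{2krH}\,2^{-k^{3/2}}.
$$
By (5), $\log(Ck^2/\delta)\le\sqrt{k/C_0}+C\log k$. The failure probability is less than $1$ for large $C_0$. ∎

Fix these offsets. For a contradiction, suppose that some reordering, still called $X$, and some $Y$ with coordinate ranks at most $r$ satisfy

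$$
\|X-Y\|\le\delta/2. \tag{6}
$$

Then $\|Y\|\le C$. Write $X^1,Y^1$ for the first coordinate matrices.

### D.3 Each scale is dense in a rectangle

Call a position $(i,j)$ of scale $s$ **accurate** if $|X_{ij}-Y_{ij}|\le\delta/\sqrt{m_s}$. By (6), at least $3m_s/4$ positions of scale $s$ are accurate.

**Lemma D.3.** For each $s$, there are a set $I_s$ of $a_s$ rows, a set $J_s$ of $b_s$ columns, and a set $G_s\subseteq I_s\times J_s$ of accurate positions of scale $s$ such that
$$
cm_s\le|G_s|\le a_sb_s\le Cm_s.
$$

*Proof.* Write $m=m_s$, and take a compact singular value decomposition $Y^1=U\Sigma V^\top$. Let $x_i,y_j\in[0,1]$ be the squared row norms of $U,V$. Then
$$
\sum_ix_i\le r,\qquad\sum_jy_j\le r,\qquad(Y^1_{ij})^2\le Cx_iy_j.
$$
An accurate position has $Y^1_{ij}\ge1/(2\sqrt m)$, so $x_iy_j\ge c/m$. At most $m/4$ positions have $x_iy_j>4r^2/m$. Hence at least $m/2$ accurate positions of scale $s$ satisfy $c/m\le x_iy_j\le C/m$.

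For $\mu\ge0$, let $I^\mu=\{i:2^{-\mu-1}<x_i\le2^{-\mu}\}$, and define $J^\nu$ likewise from $y$. Let $n_{\mu\nu}$ count the positions just found in $I^\mu\times J^\nu$. If $n_{\mu\nu}>0$, then $cm\le2^{\mu+\nu}\le Cm$. So $\mu+\nu$ takes at most $C$ values on these pairs.

Both $\sum_\mu2^{-\mu}|I^\mu|$ and $\sum_\nu2^{-\nu}|J^\nu|$ are at most $2r$. Applying Cauchy–Schwarz for each value of $\mu+\nu$ gives
$$
\sum_{\mu,\nu}\sqrt{n_{\mu\nu}}\le C\sqrt m\sum_{n_{\mu\nu}>0}\sqrt{2^{-\mu}|I^\mu|\cdot2^{-\nu}|J^\nu|}\le C\sqrt m.
$$
Consequently $m/2\le\sum n_{\mu\nu}\le C\sqrt m\,\max\sqrt{n_{\mu\nu}}$, so some $n_{\mu\nu}$ is at least $cm$. Its rectangle has area at most $4r^22^{\mu+\nu}\le Cm$. ∎

### D.4 Two scales must interact

For each $s$, independently draw $(i_s,j_s)$ uniformly from $G_s$. Let $\Lambda_{st}$ be the label at $(i_s,j_t)$, or a blank if that entry is zero. Put $\ell_s=\Lambda_{ss}$.

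By Lemma D.3, for all $s,t$, including $s=t$, the position $(i_s,j_t)$ takes any given value with probability at most $C/(a_sb_t)$. By Markov's inequality, with probability at least $3/4$,

$$
\sqrt{a_sb_t}\,|X_{i_sj_t}|\le C\quad\text{and}\quad\sqrt{a_sb_t}\,|(X-Y)_{i_sj_t}|\le C\delta\qquad\text{for all }s,t. \tag{7}
$$

If $v\notin\{s,t\}$, then $\ell_v$ is independent of $\Lambda_{st}$, and it takes any given value with probability at most $C/k^2$. So, with probability at least $3/4$,

$$
\Lambda_{st}\ne\ell_v\qquad\text{whenever }v\notin\{s,t\}. \tag{8}
$$

**Lemma D.4.** If (7) and (8) hold, there are $s<t$ with $\Lambda_{st}=\ell_s$ or $\Lambda_{ts}=\ell_s$.

*Proof.* Consider the $h\times h$ matrices
$$
Z_{st}=\sqrt{a_sb_t}\,\Lambda(\alpha)_{st},\qquad Z'_{st}=\sqrt{a_sb_t}\,Y^1_{i_sj_t}.
$$
By construction, $|X^1_{i_sj_t}-\Lambda(\alpha)_{st}|\le\omega|X^1_{i_sj_t}|$. By (7) and $\delta\le\omega$, both matrices have entries bounded by $C$, and they differ entrywise by at most $C\omega$.

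Since $Y^1$ has rank less than $h$, we have $\det Z'=0$. Thus $|\det Z|\le C\omega=C\tau/k$. If $\Lambda$ were rigid, Lemmas D.1 and D.3 would give
$$
|\det Z|\ge\tau\prod_s\sqrt{a_sb_s/m_s}\ge c\tau,
$$
which is impossible for large $k$.

So some $\sigma\ne\mathrm{id}$ picks out the labels $\ell_0,\dots,\ell_r$. Let $s$ be the smallest index moved by $\sigma$, and choose $v$ with $\Lambda_{v,\sigma(v)}=\ell_s$. The index $v$ is moved, since a fixed index would contribute $\ell_v\ne\ell_s$. By (8), one of $v,\sigma(v)$ equals $s$. The other is also moved, so it exceeds $s$. ∎

Events (7) and (8) hold together with probability at least $1/2$. Hence there are fixed $s<t$ for which (7) and one fixed alternative of Lemma D.4 hold together with probability at least $1/(2h^2)$.

The rest of the proof uses the shape of the matrix only through the bounds $a_t,b_t\le N$. After transposing if necessary, we may assume

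$$
\mathbb P\big(\text{(7) holds and }\Lambda_{st}=\ell_s\big)\ge c. \tag{9}
$$

### D.5 The contradiction

We draw two consequences from (9) and then build a simple array that matches too many symbols.

**The rectangle of scale $s$ has many columns.** On the event in (9), the position $(i_s,j_t)$ has scale $s$, so $|X_{i_sj_t}|\ge m_s^{-1/2}$. Then (7) gives $a_sb_t\le Cm_s$. By Lemma D.3, (4) and $t>s$,

$$
b_s\ge\frac{cm_s}{a_s}\ge cb_t\ge\frac{cm_t}{N}\ge ck^3R^s. \tag{10}
$$

**Many labels are determined by their row.** The column $j_t$ is independent of $(i_s,j_s)$. So there is a fixed column $j^\circ$ such that the label at $(i_s,j^\circ)$ equals $\ell_s$ with probability at least $c$. Let $\varphi(i)$ be the label or blank at $(i,j^\circ)$. The set
$$
G'=\{(i,j)\in G_s:\text{ the label at }(i,j)\text{ is }\varphi(i)\}
$$
has at least $ca_sb_s$ elements.

Discard the rows containing fewer than $|G'|/(2a_s)$ elements of $G'$, and call the remaining set $G''$. Then $|G''|\ge ca_sb_s$, and each retained row $i$ has at least $cb_s$ positions with label $\varphi(i)$. A label of scale $s$ occupies only $m_s/k^2$ positions. Therefore

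$$
\text{at most }Ca_s/k^2\text{ retained rows share any value of }\varphi. \tag{11}
$$

**A small submatrix matches too many symbols.** Draw $k$ rows from $I_s$ and $k$ columns from $J_s$, all independently and uniformly. Call one of the resulting $k^2$ places *good* if its position lies in $G''$. Each place is good with probability at least $c$.

Condition on the position of a good place. Its symbol occupies $R^s$ positions of $X$. The probability that a given other place is good and has the same symbol is at most:

- $R^s/b_s\le C/k^3$ for a place in the same sampled row, by (10);
- $C/k^2$ for a place in the same sampled column, by (11);
- $R^s/(a_sb_s)\le C/K\le C/k^3$ for any other place, by (4).

There are fewer than $k$, $k$ and $k^2$ places of these kinds, so the probabilities sum to at most $C/k\le1/2$. Let $D$ be the number of distinct symbols at good places. It follows that $\mathbb ED\ge ck^2$.

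Let $W$ be the sampled $k\times k$ array of $\sqrt{m_s}\,Y$. Its coordinate matrices have rank at most $r$. It matches at least $D$ symbols of scale $s$, because good positions are accurate. Moreover,
$$
\mathbb E\|W\|^2\le\frac{k^2m_s\|Y\|^2}{a_sb_s}\le Ck^2,
$$
so $\mathbb P(\|W\|>k^2)\le C/k^2$. Since $D\le k^2$,
$$
\mathbb E\big[D\,\mathbf 1_{\{\|W\|\le k^2\}}\big]\ge ck^2-C\ge k^{3/2}.
$$
Some simple array therefore matches at least $k^{3/2}$ symbols of scale $s$. This contradicts Lemma D.2.

Thus (6) fails for every ordering and every admissible $Y$. By (5) and the choice of $k$,
$$
E_r^H(M,N)\ge\frac{\delta}{2\|X\|}\ge c\,\varepsilon^{1/H}k^{-C}\ge\frac{\varepsilon^{1/H}}{(C_{r,H}\log(2/\varepsilon))^{C_{r,H}}}.\qquad∎
$$

## E Benefits and limitations

Graded ordering has these advantages:

- Its guarantees hold for every input, including inputs dominated by outliers.
- The matrix and rank-three layouts do not depend on the data, and their orderings take nearly linear expected time.
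- The matrix reconstruction needs only $rN$ values and a cell index of $\lceil\log_2(rN)\rceil$ bits per entry.

The results also have limits:

- They concern rank and error. We claim no saving in total memory over quantization, and no gain in LLM accuracy.
- The fixed-rank bounds differ by a power of $\log(2/\varepsilon)$, and the constants in the lower bound are very small.
- For binary modes at a given order $d$, the bounds differ by a factor of order $\log(rd)/\log r$. We do not decide whether a fixed rank gives vanishing error as $d\to\infty$.
- For tensors with equal modes, the failure of rank two is proved only for even order.
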